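# Complex factors remove minima at infinity for almost all real data

Claude

*Autonomous unpublished manuscript*

*Polynomial models and alternating proximal forward-backward descent*

**Abstract** We study the fit of a polynomial model, such as a product of two factors or a low-rank tensor, to data $w$. The loss is least squares, or any separable, coercive, semialgebraic $\mathcal C^2$ loss with positive definite Hessian. With real unknowns, regularised solutions can blow up as the regularisation is removed, for an open set of data. We prove that for almost every *real* $w$ this cannot happen if the unknowns are allowed to be *complex*. All second-order critical points of the Tikhonov-regularised objective lie in one ball, whatever the weight. The unregularised objective attains its infimum on every connected component of every strict sublevel set. In particular, almost every real tensor has a best complex approximation of rank at most $r$, for every $r$.

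For models that are affine in each block, we consider alternating proximal forward-backward descent with a penalty that vanishes on a large enough ball, whose radius can be found adaptively. For almost all real data and almost every complex initial point, it converges to a second-order critical point of the unregularised objective. For biaffine least squares and almost all complex data, the limit is a local minimizer.

## 1 Introduction

Blind deconvolution, matrix completion and tensor decomposition all lead to objectives of the form

$$J(z)=F(z)+H(z),\qquad H(z)=h(\Phi(z)-w),\tag{1}$$

where $z=(x_1,\dots,x_d)$ collects the unknown factors, $\Phi$ is a polynomial map, $w\in\mathbb R^p$ is the data, $h$ is a loss and $F$ is a regulariser. The term $H$ is typically convex in each block and not coercive.

Block methods for (1) are known to converge provided that their iterates are bounded [3, 5, 18]. Nikolova and Tan [16] introduced the alternating block coordinate proximal forward-backward descent (ABC-PFB), whose proximal steps act on $H$. They sought to obtain boundedness and existence of minimizers without coercivity, for all real data outside a null set. Their argument relies on the growth of the regularisers, and it gives no control when these become weak.

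With real unknowns no such control is possible. A set of positive volume of real tensors has no best real rank-two approximation [6], and minimizing sequences then have diverging components [11]. Two factors are enough to produce valleys whose bottom is at infinity [9, 12]; see also subsection 6.1. A Tikhonov term restores coercivity, but the factors blow up as its weight tends to zero.

The closest positive result is due to Qi, Michałek and Lim [17]. They prove that a best least squares approximation with complex factors exists for almost all *complex* data. This leaves two gaps. Real data form a null subset of $\mathbb C^p$, so they are not covered. Moreover, the result concerns the global infimum, whereas a descent method can enter any valley. Other results on complex weights [1, 15] and on low-rank landscapes [7] concern particular models.

We close both gaps, for every polynomial model. Let the unknowns be complex and let $h$ satisfy Assumption (H) below. Then the following hold for all real $w$ outside an algebraic hypersurface.

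(a) There is $R_0<\infty$ such that, for **every** $\lambda>0$, **every** second-order critical point of $H+\frac\lambda2\|\cdot\|^2$ has norm at most $R_0$ (Theorem 1). A version for the nonconvex regularisers of [16] is given in Corollary 1.

(b) $H$ attains its infimum on each connected component of each set $\{H<c\}$ (Theorem 2).

(c) Suppose that $\Phi$ is affine in each block. With an explicit penalty that vanishes on a ball of radius $R\geqslant R_0$, ABC-PFB converges from almost every initial point to a second-order critical point of $H$ itself (Theorem 3). A doubling rule based on a Hessian test removes the need to know $R_0$ (Theorem 4).

For least squares with $\deg\Phi\leqslant2$ and almost all complex data, we also show that every second-order critical point of $H$ is a local minimizer (Theorem 5).

The proof of (a) starts from a classical fact, used by Andreotti and Frankel [2]: multiplying a direction by $i$ reverses the sign of the complex bilinear part of a Hessian. Along a branch of critical points going to infinity, this suggests negative curvature in the angular direction. The obstacle is the nonnegative Gauss–Newton part of the Hessian. We remove it by differentiating the branch with respect to the data. One half of its contribution is small by the symmetry of second derivatives, and the other half is cancelled exactly by a real variation of $w$.

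The results have limits. The radius $R_0$ is not explicit, and the fitted value $\Phi(z)$ need not be real. We do not prove that the iterates are bounded when no penalty at all is used.

**Outline of the paper** Section 2 collects facts on semialgebraic families and on Hessians. Section 3 describes the algorithm. The uniform bound is proved in subsection 4.1, existence of minimizers in 4.2, and the consequences for the iterates in 4.3. Section 5 treats the biquadratic case. Section 6 shows that the hypotheses are needed and gives applications.

**Notations** The unknown belongs to $E=\mathbb C^n$. Complex spaces carry the *real* inner product $\langle a,b\rangle=\operatorname{Re}\sum_m a_m\bar b_m$, to which gradients, Hessians and adjoints refer. Thus $\langle ia,a\rangle=0$, and the adjoint $L^*$ of a complex linear map $L$ is complex linear. Polynomial and rational maps on $E$ do not involve $\bar z$. A point is *second-order critical* if the gradient vanishes there and the Hessian is positive semidefinite. A property holds for *generic real* (resp., *generic complex*) $w$ if it holds outside the zero set of a nonzero real polynomial on $\mathbb R^p$ (resp., on $\mathbb C^p=\mathbb R^{2p}$).

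## 2 Preliminaries

### 2.1 Semialgebraic families

We call a semialgebraic set *thin* if its interior is empty. The following facts are standard [4].

(S1) A set defined by a first-order formula from semialgebraic data is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.

(S2) A thin set lies in the zero set of a nonzero polynomial. Hence it is null and nowhere dense, and a countable union of thin sets contains no ball.

(S3) A semialgebraic map on an open set is $\mathcal C^2$ outside a closed thin set.

(S4) A semialgebraic function $\psi:(T,\infty)\to\mathbb R$ either vanishes for large $t$, or satisfies
$$\psi(t)=c\,t^\alpha(1+o(1)),\qquad t\psi'(t)=c\,t^\alpha(\alpha+o(1))\qquad(t\to\infty)$$
with $c\neq0$ and $\alpha\in\mathbb Q$. In particular, $\psi=O(1)$ implies $\psi'=o(1/t)$.

(S5) A $\mathcal C^1$ semialgebraic function on an open set has finitely many critical values.

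The next lemma is of a familiar type in tame geometry. We include its proof.

**Lemma 1** (Derivatives in the parameter)**.** *Let $\Omega\subset\mathbb R^p$ be an open ball and let $\psi$ be a semialgebraic map on $\Omega\times(T,\infty)$. After shrinking $\Omega$ to a smaller ball and increasing $T$:*

(a) *$\psi$ is $\mathcal C^2$;*

(b) *if $\psi(w,t)=O(1)$ as $t\to\infty$ for each $w$, then $D_w\psi(w,t)=O(1)$ for each $w$.*

*Proof.* (a) By (S2) and (S3), $\psi$ is $\mathcal C^2$ outside the zeros of a nonzero polynomial $P(w,t)$. Choose a ball on whose closure the leading coefficient of $P$ in $t$ does not vanish. The roots of $P(w,\cdot)$ are uniformly bounded on this ball, and we take $T$ above them.

(b) Consider one component of $\psi$ and one derivative $\partial=\partial/\partial w_m$. By (S4), $\partial\psi(w,t)$ has a limit in $[-\infty,+\infty]$. The semialgebraic set $Z$ where this limit is $+\infty$ is the union, over integers $k>T$, of the semialgebraic sets
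$$Z_k=\{w\in Z\mid |\psi(w,t)|\leqslant k\ \text{ and }\ \partial\psi(w,t)\geqslant0\ \text{ for all }t>k\}.$$
If $Z$ is not thin, some $Z_k$ contains a ball, hence a segment parallel to the $m$th axis. The integral of $\partial\psi(\cdot,t)$ over this segment is at most $2k$, yet it tends to $+\infty$ by Fatou's lemma. So $Z$ is thin, and the same holds for the limit $-\infty$. Choose a ball that avoids these finitely many thin sets. □

### 2.2 Hessians of holomorphic models

**Assumption (H)**

(a) $\Phi:E\to\mathbb C^p$ is a polynomial map.

(b) $h(r)=\sum_{m=1}^p h_m(r_m)$, where each $h_m:\mathbb C\to\mathbb R$ is semialgebraic, coercive and $\mathcal C^2$, with positive definite Hessian at every point.

This assumption is in force throughout. It covers least squares, the robust loss $h_m(r)=\sqrt{1+|r|^2}$, and $h_m(r)=(\operatorname{Re}r)^2+\gamma(\operatorname{Im}r)^2$ for any $\gamma>0$.

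At a point $z$ we write
$$L=D\Phi(z),\qquad g=\nabla h(\Phi(z)-w),\qquad \Gamma=\nabla^2h(\Phi(z)-w),$$
so that $\nabla H=L^*g$. The operator $\Gamma$ acts on the $m$th coordinate by a real symmetric $2\times2$ matrix $\Gamma_m$. Let $\Theta$ be the real diagonal $p\times p$ matrix with entries $\operatorname{tr}(\Gamma_m^{-1})$. For $h=\frac12\|\cdot\|^2$ one has $\Gamma=I$ and $\Theta=2I$.

**Lemma 2** (Rotation identity)**.** *One has $\nabla^2H=L^*\Gamma L+S$, where $\langle Sv,\tilde v\rangle=\langle g,D^2\Phi(z)(v,\tilde v)\rangle$ and $S(iv)=-iSv$. Consequently*
$$\nabla^2H\,(iv)=-i\,\nabla^2H\,v+L^*\Gamma\Theta\,(i\,\Gamma Lv)\qquad\forall\,v\in E.\tag{2}$$
*This remains true if $\Phi$ is only holomorphic near $z$.*

*Proof.* The first formula is the chain rule. Since $D^2\Phi(z)$ is complex bilinear, $\langle S(iv),\tilde v\rangle=\langle Sv,i\tilde v\rangle=\langle-iSv,\tilde v\rangle$. Hence
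$$\nabla^2H\,(iv)+i\,\nabla^2H\,v=L^*(\Gamma i+i\Gamma)Lv.$$
Every real symmetric operator $C$ on $\mathbb C=\mathbb R^2$ satisfies $Ci+iC=(\operatorname{tr}C)\,i$. Therefore $\Gamma i+i\Gamma=\Gamma(i\Gamma^{-1}+\Gamma^{-1}i)\Gamma=\Gamma\Theta\,i\,\Gamma$. □

## 3 The ABC-PFB algorithm with complex factors

Let $E=U_1\times\dots\times U_d$ be a product of complex spaces, and let $\nabla_j$ denote the gradient in the $j$th block.

**Assumptions (J)**

(a) $\Phi$ is affine in each block, so that $H$ is convex in each block.

(b) $F:E\to\mathbb R$ is semialgebraic, coercive and $\mathcal C^2$, and $\nabla F$ is $\mathrm L_{\nabla F}$-Lipschitz.

(c) The step-sizes satisfy $0<\tau_j<1/\mathrm L_{\nabla F}$.

**Algorithm 1** (ABC-PFB)**.**
*Initialization:* $z^0\in E$.
*Iterations: for $k\geqslant1$ and $j=1,\dots,d$,*
$$x_j^k=\arg\min_{x\in U_j}\Big\{H(x_1^k,\dots,x_{j-1}^k,x,x_{j+1}^{k-1},\dots,x_d^{k-1})+\langle x,\nabla_jF(z^{k,j-1})\rangle+\frac1{2\tau_j}\|x-x_j^{k-1}\|^2\Big\},$$
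*where $z^{k,j}=(x_1^k,\dots,x_j^k,x_{j+1}^{k-1},\dots,x_d^{k-1})$ and $z^k=z^{k,d}$.*

For $d=2$ and $F$ separable, this is the scheme of [16]. The next proposition assembles known arguments; see [13, 14] for saddle avoidance by alternating methods.

**Proposition 1.** *Let Assumptions (J) hold and let $w\in\mathbb C^p$.*

(a) *The map $\mathcal T:z^{k-1}\mapsto z^k$ is a $\mathcal C^1$ diffeomorphism of $E$.*

(b) *For every $z^0$, $\{J(z^k)\}_k$ is nonincreasing and $\{z^k\}_k$ converges to a critical point of $J$.*

(c) *For almost every $z^0\in E$, the limit is second-order critical for $J$.*

*Proof.* The $j$th update is characterized by
$$x_j^k+\tau_j\nabla_jH(z^{k,j})=x_j^{k-1}-\tau_j\nabla_jF(z^{k,j-1}).\tag{3}$$

(a) Consider the two maps that replace $x_j$ by $x_j+\tau_j\nabla_jH(z)$ and by $x_j-\tau_j\nabla_jF(z)$. Each is $\mathcal C^1$, fixes the other blocks, and is the gradient of a strongly convex function of $x_j$. Both are therefore diffeomorphisms of $E$, and (a) follows from (3).

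(b) The forward-backward decrease inequality [16, Lemma 3] says that the $j$th update lowers $J$ by at least $(1/\tau_j-\mathrm L_{\nabla F}/2)\|x_j^k-x_j^{k-1}\|^2$. Since $J$ is coercive, the iterates are bounded. The gradients are Lipschitz on bounded sets, so with (3) we get constants $a,b>0$ such that
$$J(z^k)+a\|z^k-z^{k-1}\|^2\leqslant J(z^{k-1}),\qquad\|\nabla J(z^k)\|\leqslant b\|z^k-z^{k-1}\|.$$
For a $\mathcal C^1$ semialgebraic $J$, a bounded sequence with these two properties converges to a critical point [3, Theorem 2.9].

(c) Let $z^*$ be critical, hence fixed by every update, and set $Q=\nabla^2J(z^*)$. Denote by $H_{jj}$ and $F_{jj}$ the diagonal blocks of the Hessians of $H$ and $F$ at $z^*$. Linearizing (3) shows that $v^+=D\mathcal T(z^*)v$ obeys
$$N(v^+-v)=-Qv.$$
Here $N$ is block lower triangular, agrees with $Q$ below the diagonal, and has diagonal blocks $I/\tau_j+H_{jj}$. The matrix $N+N^*-Q$ is block diagonal, with positive definite blocks $2I/\tau_j+H_{jj}-F_{jj}$. As in the Ostrowski–Reich theorem,
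$$\langle v^+,Qv^+\rangle=\langle v,Qv\rangle-\langle v^+-v,(N+N^*-Q)(v^+-v)\rangle .$$
Moreover, $|\langle v,Qv\rangle|\leqslant C\|Qv\|^2\leqslant C'\|v^+-v\|^2$ for some constants $C,C'$. Hence there is $c>0$ such that $\langle v,Qv\rangle<0$ implies $\langle v^+,Qv^+\rangle\leqslant(1+c)\langle v,Qv\rangle$.

So if $Q$ has a negative eigenvalue, the spectral radius of $D\mathcal T(z^*)$ exceeds one. For a $\mathcal C^1$ map with everywhere invertible derivative, the initial points whose orbits converge to some such fixed point form a null set [13, Theorem 2]. □

## 4 General boundedness and convergence facts

### 4.1 A bound that does not depend on the regularisation

No block structure is needed here. Let $\Psi$ be a rational map from $E$ to a complex vector space, considered only where its denominator does not vanish. The main case is $\Psi(z)=z$. Set
$$\mathcal L_\lambda=H+\frac\lambda2\|\Psi\|^2 .$$

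**Definition 1.** *A pair $(z,\lambda)$ with $\lambda>0$ is* stable *for $w$ if $\nabla\mathcal L_\lambda(z)=0$ and*
$$\langle v,\nabla^2\mathcal L_\lambda(z)v\rangle\geqslant0\quad\text{whenever}\quad\langle D\Psi(z)v,\Psi(z)\rangle=0.$$

Every second-order critical point of $\mathcal L_\lambda$ gives a stable pair.

**Theorem 1.** *Let Assumption (H) hold. For generic real $w$, and also for generic complex $w$,*
$$R_0(w):=\sup\{\|\Psi(z)\|\mid(z,\lambda)\text{ is stable for }w\}<\infty,$$
*with the convention $\sup\varnothing=0$. The exceptional sets depend only on $\Phi$, $h$ and $\Psi$.*

*Proof.* The set of $w\in\mathbb R^p$ with $R_0(w)=\infty$ is semialgebraic. Suppose that it is not thin.

*Step 1: a smooth family of stable pairs.* For each $w$ in this set, the values of $\|\Psi(z)\|$ at stable pairs form an unbounded semialgebraic subset of $[0,\infty)$, which contains a half-line. By (S2), a single half-line $(T,\infty)$ works for all $w$ in some ball $\Omega$. By (S1) and Lemma 1(a), we may assume that there are semialgebraic $\mathcal C^2$ maps $z(w,t)$ and $\lambda(w,t)$ on $\Omega\times(T,\infty)$ such that $(z,\lambda)$ is stable for $w$ and $\|\Psi(z)\|=t$.

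Along this family we use $L,g,\Gamma,\Theta$ from subsection 2.2, and
$$u=\Phi(z),\qquad\xi=\Psi(z),\qquad M=D\Psi(z),\qquad Q=\nabla^2\mathcal L_\lambda(z).$$
A prime denotes $\partial/\partial t$, and $\partial_\eta$ denotes the derivative in $w$ along $\eta\in\mathbb R^p$. From $\|\xi\|=t$ we get
$$\langle\xi,\xi'\rangle=t,\qquad\langle\xi,\partial_\eta\xi\rangle=0.\tag{4}$$
Differentiating the equation $L^*g+\lambda M^*\xi=0$ gives
$$Qz'=-\lambda'M^*\xi,\qquad Q\,\partial_\eta z=L^*\Gamma\eta-(\partial_\eta\lambda)M^*\xi.\tag{5}$$

*Step 2: the value along the family.* Let $V(w,t)=h(u-w)$. Using $L^*g=-\lambda M^*\xi$ and (4),
$$V'=\langle g,Lz'\rangle=-\lambda t,\qquad\partial_\eta V=\langle g,L\,\partial_\eta z-\eta\rangle=-\langle g,\eta\rangle.\tag{6}$$
The function $V$ is $\mathcal C^2$, and $g'=\Gamma u'$. Equality of its mixed derivatives yields $\langle\Gamma u',\eta\rangle=t\,\partial_\eta\lambda$ for all real $\eta$. In other words,
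$$\Gamma u'=a+i\nu,\qquad a=t\,\nabla_w\lambda\in\mathbb R^p,\qquad\nu\in\mathbb R^p.\tag{7}$$

*Step 3: orders of magnitude.* By (6), $V$ decreases in $t$. Since $h$ is coercive, $u=O(1)$ as $t\to\infty$. Since $h$ is bounded below, $\int^\infty\lambda t\,dt<\infty$. By (S4), $\lambda\sim c\,t^{-2-q}$ with $c=c(w)>0$ and a rational $q=q(w)>0$.

For each rational number, the set of $w$ where $q(w)$ takes that value is semialgebraic. By (S2) we can shrink $\Omega$ so that $q$ is constant. Apply Lemma 1(b) to the map $(u,\ \xi/t,\ t^{2+q}\lambda)$, and fix $w$ in the resulting ball. As $t\to\infty$,
$$D_wu=O(1),\qquad D_w\xi=O(t),\qquad\nabla_w\lambda=O(\lambda).\tag{8}$$
Applying (S4) to $u$, $\xi/t$ and $\lambda$ gives
$$u'=o(1/t),\qquad\xi'=\xi/t+o(1),\qquad t\lambda'=-(2+q+o(1))\lambda.\tag{9}$$
The operators $\Gamma$ and $\Theta$ are bounded, because $u$ stays in a compact set. Thus (7) gives
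$$a=O(\lambda t),\qquad\nu=o(1/t).\tag{10}$$

*Step 4: a direction of negative curvature.* For each $t$, set
$$\eta=\Theta\nu\in\mathbb R^p,\qquad\beta=\frac{\langle i\xi',\xi\rangle}{t}\in\mathbb R,\qquad v=iz'+\partial_\eta z-\beta z'.$$
By (9) and (10), $\eta=o(1/t)$ and $\beta=o(1)$. Since $L$ and $M$ are complex linear, (8) and (9) yield
$$Lv=iu'+\partial_\eta u-\beta u'=o(1/t),\qquad Mv=i\xi'+\partial_\eta\xi-\beta\xi'=\frac{i\xi}t+o(1).\tag{11}$$
By (4), $\langle Mv,\xi\rangle=\beta t+0-\beta t=0$. So $v$ is admissible in Definition 1.

Apply (2) to $H$ and to $\frac12\|\Psi\|^2$, and then use (5) and (7):
$$Q(iz')=\lambda'M^*(i\xi)+L^*\Gamma\Theta(ia-\nu)+2\lambda M^*(i\xi').$$
By the choice of $\eta$, the term $-L^*\Gamma\Theta\nu$ cancels the term $L^*\Gamma\eta$ of $Q\,\partial_\eta z$. Hence, for some real number $\sigma$,
$$Qv=L^*\Gamma\Theta(ia)+M^*(2\lambda\,i\xi'+\lambda'\,i\xi)+\sigma M^*\xi.$$
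Take the inner product with $v$. The last term contributes zero. By (10) and (11), the first contributes $o(1/t)\,O(\lambda t)=o(\lambda)$. By (9),
$$2\lambda\,i\xi'+\lambda'\,i\xi=-q\lambda\,\frac{i\xi}{t}+o(\lambda).$$
Since $i\xi/t$ is a unit vector, (11) gives
$$\langle v,Qv\rangle=-(q+o(1))\,\lambda .$$
This is negative for large $t$, which contradicts stability. The real case is proved.

*Step 5: complex data.* For each $\tilde w\in\mathbb R^p$, apply the real case to $\Phi-i\tilde w$. The semialgebraic set $\{w\in\mathbb C^p\mid R_0(w)=\infty\}$ meets every slice $\mathbb R^p+i\tilde w$ in a null set. By Fubini's theorem it is null, hence thin. □

Definition 1 involves only directions tangent to the level sets of $\|\Psi\|$. This makes the bound independent of the shape of the regulariser as well as of its weight.

**Corollary 1.** *Let $R_0=R_0(w)<\infty$, and let $f,f_1,\dots,f_d$ be any nondecreasing $\mathcal C^2$ functions on $[0,\infty)$.*

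(a) *Let $F=\frac12f(\|\Psi\|^2)$. Every second-order critical point $z$ of $H+F$ satisfies $f'(\|\Psi(z)\|^2)=0$ or $\|\Psi(z)\|\leqslant R_0$.*

(b) *Let $\Phi$ be multilinear and $\Psi(z)=(A_1x_1,\dots,A_dx_d)$, with $A_j$ complex linear. Let $F=\frac12\sum_jf_j(\|A_jx_j\|^2)$. Every second-order critical point $z$ of $H+F$ satisfies $\nabla F(z)=0$ or $\prod_j\|A_jx_j\|\leqslant R_0^d$.*

*Proof.* (a) Let $\lambda=f'(\|\Psi(z)\|^2)>0$. The gradients of $H+F$ and $\mathcal L_\lambda$ agree at $z$. Their Hessian forms differ by $2f''(\|\Psi(z)\|^2)\langle D\Psi(z)v,\Psi(z)\rangle^2$. Hence $(z,\lambda)$ is stable.

(b) Let $\lambda_j=f_j'(\|A_jx_j\|^2)$, so that $\nabla_jH(z)=-\lambda_jA_j^*A_jx_j$. By multilinearity, $\langle\nabla_jH(z),x_j\rangle=\langle g,\Phi(z)\rangle$ for all $j$. So $\mu=\lambda_j\|A_jx_j\|^2$ does not depend on $j$. If $\mu=0$, then $\nabla F(z)=0$.

Suppose that $\mu>0$. Rescaling the blocks by positive numbers with product one preserves $H$, the form of $F$ and $\prod_j\|A_jx_j\|$. We may therefore assume that all $\|A_jx_j\|$ equal some $\gamma>0$. Then all $\lambda_j$ equal some $\lambda>0$, and $z$ is critical for $\mathcal L_\lambda$. As in (a), $Q=\nabla^2\mathcal L_\lambda(z)$ is nonnegative on
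$$V_0=\{v\mid\langle A_jv_j,A_jx_j\rangle=0\ \ \forall j\}.$$
Let $B$ multiply the $j$th block by $\beta_j\in\mathbb R$, where $\sum_j\beta_j=0$. The identity $\langle\nabla H(\zeta),B\zeta\rangle=0$ holds for all $\zeta\in E$. Differentiating it at $z$ gives
$$\langle Qv,Bz\rangle=2\lambda\sum_j\beta_j\langle A_jv_j,A_jx_j\rangle .$$
This is zero for $v\in V_0$ and nonnegative for $v=Bz$. Every direction $v$ admissible in Definition 1 lies in $V_0+Bz$, with $\beta_j=\langle A_jv_j,A_jx_j\rangle/\gamma^2$. So $(z,\lambda)$ is stable, and $\sqrt d\,\gamma\leqslant R_0$. □

### 4.2 Existence of minimizers

**Theorem 2.** *Let Assumption (H) hold and let $\delta$ be a nonzero polynomial on $E$, for instance $\delta=1$. For generic real $w$, and for generic complex $w$, the following holds. For every $c\leqslant+\infty$ and every connected component $C$ of $\{z\in E\mid H(z)<c\}$, the infimum of $H$ over $C$ is attained at a point where $\delta\neq0$. In particular, $H$ has a global minimizer.*

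*Proof.* Apply Theorem 1 with $\Psi(z)=(z,1/\delta(z))$. The sets $K_R=\{z\mid\delta(z)\neq0,\ \|\Psi(z)\|\leqslant R\}$ are compact, and their union is dense in $E$. By (S5), every large $R$ exceeds $R_0(w)$, is a regular value of $\|\Psi\|$, and satisfies $K_R\cap C\neq\varnothing$.

For such an $R$, let $z_R$ minimize $H$ on $\overline C\cap K_R$. Since $H(z_R)<c$, the point $z_R$ lies in the open set $C$. It is thus a local minimizer of $H$ on $K_R$.

If $\nabla H(z_R)\neq0$, the constraint is active with a multiplier $\lambda>0$. The second-order necessary conditions then say that $(z_R,\lambda)$ is stable, which contradicts $R>R_0(w)$. Hence $H(z_R)$ is a critical value of $H$.

As $R\to\infty$, $H(z_R)$ decreases to $\inf_CH$. By (S5) it takes finitely many values, so it equals $\inf_CH$ for large $R$. □

For least squares, $c=+\infty$ and generic complex data, this existence statement is due to [17]. To our knowledge, it is new for real data even when $c=+\infty$.

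*Remark 1.* Regularisers with a kernel, as in [16], can destroy existence over either field. For $w\neq0$, the function $|y|^2+|xy-w|^2$ does not attain its infimum. A generic centring repairs this. Let $\Phi$ be bilinear and let $A,B$ be any linear operators. Theorem 2 applied to $(\Phi(x,y),Ax,By)$ shows that
$$\|Ax-a\|^2+\|By-b\|^2+\|\Phi(x,y)-w\|^2$$
has a complex minimizer for generic real $(w,a,b)$.

### 4.3 Convergence of the iterates

From now on, $R_0$ refers to $\Psi(z)=z$. For $R>0$ let
$$P_R(z)=\frac{(\|z\|-R)^3}{2\|z\|}\quad\text{if }\|z\|>R,\qquad P_R(z)=0\quad\text{otherwise}.$$
Penalties that vanish on a bounded region are a known device in matrix completion [7, 10]. The radial profile of $P_R$ has second derivative $1-R^3/\|z\|^3$ outside the ball. Hence $P_R$ is convex, coercive and $\mathcal C^2$, and its gradient is $1$-Lipschitz. Its gradient and Hessian vanish for $\|z\|\leqslant R$, and its radial derivative is positive for $\|z\|>R$.

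**Theorem 3.** *Let Assumptions (H) and (J)(a) hold, and let $w$ be generic real or generic complex.*

(a) *Let $F=\frac\lambda2\|\cdot\|^2$ with any $\lambda>0$, and let $\tau_j<1/\lambda$. For almost every $z^0\in E$, Algorithm 1 converges to a point $z^*$ with*
$$\|z^*\|\leqslant R_0(w),\qquad\|\nabla H(z^*)\|\leqslant\lambda R_0(w).$$

(b) *Let $F=\kappa P_R$ with $\kappa,R>0$ and $R\geqslant R_0(w)$, and let $\tau_j<1/\kappa$. For almost every $z^0\in E$, Algorithm 1 converges to a second-order critical point $z^*$ of $H$, with $\|z^*\|\leqslant R$ and $H(z^*)\leqslant J(z^0)$.*

*Proof.* By Proposition 1, for almost every $z^0$ the limit is second-order critical for $J$. Claim (a) follows from Theorem 1 and $\nabla H(z^*)=-\lambda z^*$. In case (b), Corollary 1(a) excludes $\|z^*\|>R$. So $F$, $\nabla F$ and $\nabla^2F$ vanish at $z^*$. □

The penalty in (b) is therefore exact: it keeps the iterates bounded and leaves no bias in the limit. Its radius can be found during the run. Set $J_R=H+\kappa P_R$ and
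$$e_R(z)=\|\nabla J_R(z)\|+\max\{0,-\lambda_{\min}(\nabla^2J_R(z))\}.$$

**Algorithm 2** (ABC-PFB with an adaptive radius)**.**
*Initialization:* $z^0\in E$, *any* $\tau_j>0$, *and* $0<\kappa<\min_j1/\tau_j$. *Let $R$ be the smallest power of two with* $R\geqslant\max\{1,\|z^0\|\}$.
*Iterations: for $k\geqslant1$, compute $z^k$ by one sweep of Algorithm 1 with $F=\kappa P_R$. Then replace $R$ by $2R$ if*
$$\|z^k\|>R\qquad\text{and}\qquad e_R(z^k)\leqslant\exp\Big(-\|z^k\|-\frac1{\|z^k\|-R}\Big).\tag{12}$$

**Theorem 4.** *Let Assumptions (H) and (J)(a) hold, and let $w$ be generic real or generic complex. For every $z^0$, Algorithm 2 changes $R$ finitely many times and its iterates converge. For almost every $z^0\in E$, the limit $z^*$ is a second-order critical point of $H$, and $H(z^*)\leqslant H(z^0)$.*

*Proof.* Let $R_1=\max\{1,R_0(w)\}$. For $t>0$ define
$$m(t)=\min\Big(\{1\}\cup\big\{e_R(z)\mid R\geqslant R_1,\ \ R+1/t\leqslant\|z\|\leqslant t\big\}\Big).$$
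The pairs $(z,R)$ involved form a compact set. On this set $e_R(z)$ is continuous, and it is positive by Corollary 1(a). So $m$ is positive and semialgebraic. By (S4), there is $T$ such that $m(t)>e^{-t}$ for all $t\geqslant T$.

Let $R\geqslant\max\{R_1,T\}$ and $\|z\|>R$. With $t=\|z\|+1/(\|z\|-R)$ we get $e_R(z)\geqslant m(t)>e^{-t}$, so (12) fails. Hence $R$ changes finitely many times, and the iterates converge by Proposition 1(b).

There are countably many possible sequences of radii, each of them eventually constant. For each one, the sweeps before the last change compose to a diffeomorphism, under which preimages of null sets are null. By Proposition 1(c), for almost every $z^0$ the limit $z^*$ is second-order critical for $J_R$, where $R$ is the final radius.

Then $e_R(z^k)\to0$. If $\|z^*\|>R$, the test (12) would succeed for large $k$, which is impossible. So $\|z^*\|\leqslant R$, and $z^*$ is second-order critical for $H$. Finally, neither a sweep nor a doubling increases $J_R(z^k)$, and the initial penalty is zero. □

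## 5 A family of objectives with H biquadratic

In general a second-order critical point need not be a minimizer. For instance, $z=0$ is second-order critical for every trilinear model. For two blocks and generic complex data, such degenerate saddles do not exist. Denote by $\varrho$ the maximal complex rank of $D\Phi$ on $E$.

**Theorem 5.** *Let $h=\frac12\|\cdot\|^2$ and $\deg\Phi\leqslant2$. For generic complex $w$, every second-order critical point $z$ of $H$ satisfies*
$$\operatorname{rank}D\Phi(z)=\varrho,\qquad\ker\nabla^2H(z)=\ker D\Phi(z),\tag{13}$$
*and is a local minimizer of $H$.*

*Proof.* At such a point, write $r=\Phi(z)-w$, $K=\ker L$ and $Q=\nabla^2H(z)=L^*L+S$. For $v\in K$, Lemma 2 gives $\langle v,Qv\rangle+\langle iv,Q(iv)\rangle=0$. Since $Q$ is positive semidefinite, $Qv=0$, and so $Sv=0$. As $\deg\Phi\leqslant2$, it follows that
$$D\Phi(z+v)^*r=L^*r+Sv=0\qquad\forall\,v\in K.\tag{14}$$

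Suppose that the set of $w$ for which (13) fails at some second-order critical point is not thin. By (S1)–(S3), on some ball of $\mathbb C^p$ there is a $\mathcal C^1$ selection $z(w)$ of such points along which $L$ has constant rank $s$. Differentiating $\nabla H=0$ gives
$$Q\,\partial_\eta z=L^*\eta\qquad\forall\,\eta\in\mathbb C^p.\tag{15}$$
So the range of $Q$ contains $K^\perp$, and $\ker Q=K$. The failure of (13) therefore means that $s<\varrho$. By (15), the real linear map $\eta\mapsto\partial_\eta z \bmod K$ is onto $E/K$, and its kernel is $\ker L^*$.

Let $\Pi(w)$ be the orthogonal projector onto $K$, which is $\mathcal C^1$ in $w$. By (14), the map
$$\chi(w,v)=\big(z(w)+\Pi(w)v,\ \Phi(z(w))-w\big)$$
takes values in $\Sigma=\{(\zeta,r)\mid D\Phi(\zeta)^*r=0\}$. Its derivative at a point $(w,0)$ is
$$(\eta,v)\mapsto(\partial_\eta z+\Pi v,\ L\,\partial_\eta z-\eta).$$
The first component is onto $E$. For $\eta\in\ker L^*$ and $v=-\partial_\eta z\in K$, the image is $(0,-\eta)$. Thus, near $(w,0)$, the first component of $\chi$ is a submersion and the real rank of $D\chi$ is at least $2n+2(p-s)$.

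The set where $D\Phi$ has rank $\varrho$ is open and dense in $E$. So the first component of $\chi$ sends some open part of this neighbourhood into that set. Over that set, $\Sigma$ is a manifold of real dimension $2n+2(p-\varrho)$. This forces $s\geqslant\varrho$, a contradiction. Hence (13) holds for generic $w$.

By (13) and the constant rank theorem, there are local coordinates around $z$ in which $H$ depends on only $\varrho$ complex variables and has a positive definite Hessian in them. So $z$ is a local minimizer. □

**Corollary 2.** *Let $\Phi$ be biaffine, $h=\frac12\|\cdot\|^2$, and let $w$ be generic complex. For almost every $z^0\in E$, Algorithm 2 converges to a local minimizer $z^*$ of $H$. If $D\Phi$ is onto at some point of $E$, then $\Phi(z^*)=w$.*

*Proof.* Combine Theorems 4 and 5. If $\varrho=p$, then $L^*$ is injective at $z^*$, and $L^*r=0$ gives $r=0$. □

## 6 Hadamard products and application to tensors

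In this section $h=\frac12\|\cdot\|^2$.

### 6.1 Both hypotheses are needed

Consider the bilinear map
$$\Phi(x,y)=(x_1,x_1,x_2)\circ(y_1,y_2,y_1)=(x_1y_1,\ x_1y_2,\ x_2y_1),$$
where $\circ$ is the Hadamard product and the subscripts now denote coordinates. This is the classical rank-one fit with one missing entry; see [8, 9].

*Some data must be excluded.* For $w=(0,1,1)$, the points $x=y=(\varepsilon,1/\varepsilon)$ show that $\inf H=0$. No complex point attains this value, since $x_1y_1=0$ forces another entry of $\Phi$ to vanish.

*Real factors fail on an open set of data.* Let $0<w_1<\min\{w_2,w_3\}$ and $c=\frac12\min\{w_2,w_3\}^2$. If $H<c$, then $x_1y_2$ and $x_2y_1$ are nonzero, hence so is $x_1y_1$. Therefore
$$C=\{(x,y)\in\mathbb R^4\mid H(x,y)<c,\ x_1y_1<0\}$$
is a union of components of the real sublevel set. It contains $x=(\varepsilon,-w_3/\varepsilon)$, $y=(-\varepsilon,w_2/\varepsilon)$ for small $\varepsilon>0$. On $C$ the Jacobian of $\Phi$ is onto and the residual is nonzero. So $H$ has no critical point in $C$, and the real analogue of Theorem 2 is false.

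Now run Algorithm 1 from $z^0\in C$ with $F=\frac\lambda2\|\cdot\|^2$ or $F=\kappa P_R$, and suppose that $J(z^0)<c$. The iterates are real. By convexity in each block, $H\leqslant J\leqslant J(z^0)$ along the segment covered by each update. So the iterates and their limit lie in $C$, and the limit is never critical for $H$.

In the Tikhonov case, the norm of the limit tends to infinity as $\lambda\to0$, since a finite cluster point would be a critical point of $H$ in $C$. Thus both parts of Theorem 3 fail over $\mathbb R$. Over $\mathbb C$, the product $x_1y_1$ can change sign by going around the origin.

### 6.2 Low-rank tensor approximation

Fix a tensor format, a rank $r$ and a set of observed entries. Let $\Phi(z)$ list the observed entries of
$$\sum_{m=1}^r x_{1,m}\otimes\dots\otimes x_{d,m},$$
where $x_{j,m}$ is the $m$th column of the complex factor matrix $x_j$. This map is multilinear, so Theorems 1, 2 and 4 give the following.

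**Corollary 3.** *For generic real observations $w$:*

(a) *a best approximation of $w$ by a complex tensor of rank at most $r$ exists;*

(b) *the factors of all second-order critical points of $H+\frac\lambda2\sum_j\|x_j\|^2$ are bounded uniformly in $\lambda>0$;*

(c) *from almost every complex $z^0$, the factors generated by Algorithm 2 converge to a second-order critical point $z^*$ of $H$ with $H(z^*)\leqslant H(z^0)$.*

With real factors, (a) fails on a set of positive volume of $2\times2\times2$ tensors for $r=2$ [6, Theorem 8.4]. On that set (b) fails too, because a cluster point of the regularised global minimizers as $\lambda\to0$ would be a best approximation.

The same three statements hold for matrix factorization with prescribed supports, which is a bilinear model. Le, Riccietti and Gribonval [12] ask whether non-existence in that problem is confined to a null set of matrices. Theorem 2 shows that it is for real matrices and complex factors.
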